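# Optimal Policy Evaluation from Random Projections: A Logarithm Beyond LSTD

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a value function can be recovered once its features have been randomly projected to dimension $d$, and whether LSTD is the best way to recover it. Let $H=1/(1-\gamma)$ be the horizon. For large $H$ and $d\ge H$, we show that LSTD with random projections has worst-case squared error of order $H/d$, whatever ridge penalty is added. The minimax error over all procedures that observe projected transitions is smaller: its order is exactly $H/(d\log H)$. The upper bound is attained by an algorithm that reuses the linear system built by LSTD, and for which we give a finite-sample bound. The lower bound holds for every linear compression chosen without knowledge of the dynamics and rewards. We also determine the minimax error for multi-step transitions.

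## 1 Introduction

Random projections make least-squares temporal difference (LSTD) learning affordable when there are many features. The algorithm LSTD-RP of Ghavamzadeh et al. [5] replaces $D$ features by $d$ Gaussian combinations of them and runs LSTD on these. Its analysis multiplies two effects. The projection creates a squared approximation error of order $1/d$, and LSTD amplifies this error by up to $1/(1-\gamma^2)$ [16]. Even with unlimited data, the guarantee is therefore of order $H/d$, where $H=1/(1-\gamma)$.

Later work has varied the algorithm and examined the amplification. Pan et al. [15] compared several sketches empirically, and Li et al. [11] extended the analysis of [5] to eligibility traces, with a bound of the same product form. Mou et al. [13] and Amortila et al. [1] proved that, for a fixed feature space, no estimator improves the worst-case amplification of LSTD by more than a constant. This suggests that nothing better can be done after the projection. In those lower bounds, however, the problem is chosen after the feature space, whereas a random space is drawn independently of the problem.

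In this paper, we ask *what is the best use of randomly projected transitions*. The answer is that $d$ random features can do the work for which LSTD-RP needs order $d\log H$, and no more.

Our algorithm builds on known ideas. For symmetric matrices, sketching acts as an implicit ridge penalty [8, 10], and we need a non-asymptotic version of this for the non-symmetric matrix of LSTD. Extrapolating a ridge path amounts to iterating the regularization [7, 2]. Liu and Schäfer [12] extrapolated in the sketch size to debias sketched ridge regression, with gains when the sketch is larger than the rank of the problem; here it is smaller. Logarithmic gains over plug-in estimators are familiar from the estimation of distribution properties [17]. To our knowledge, neither the suboptimality of LSTD-RP nor the minimax rate was known.

Section 3 describes the algorithm. Section 4 bounds its error and compares it with LSTD-RP. Section 5 proves the matching lower bound.

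## 2 Preliminaries

We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. For a random vector $Z$, let $\operatorname{rms}(Z)=(\mathbb E\|Z\|^2)^{1/2}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

A fixed policy induces a Markov chain $(X_t)$ with reward $R$, discount $\gamma\in(0,1)$, and value function $V$. Given features $\phi:\mathcal X\to\mathbb R^D$, let $f_\alpha=\phi^\top\alpha$ and, as in [5], $m(f_\alpha)=\|\alpha\|\sup_x\|\phi(x)\|$. The projected features are $\Psi=A\phi$, where $A\in\mathbb R^{d\times D}$, $d<D$, has i.i.d. $\mathcal N(0,1/d)$ entries and is independent of the chain.

We treat two settings together.

- *Population.* The chain has a stationary distribution $\rho$. We take $\mathcal H=L^2(\rho)$, $v=V$, $r=R$, and let $P$ be the transition operator.
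- *Markov design.* Given a path $X_1,\dots,X_n$, we take $\mathcal H=\mathbb R^n$ with $\|y\|_n^2=\frac1n\sum_t y_t^2$, $v_t=V(X_t)$ and $r_t=R(X_t)$. We set $(Py)_t=y_{t+1}$ for $t<n$ and $(Py)_n=0$.

In both cases $\|P\|\le1$. With $B=I-\gamma P$, expanding $\|e-Be\|^2\le\gamma^2\|e\|^2$ gives

$$2\langle e,Be\rangle\ge(1-\gamma^2)\|e\|^2+\|Be\|^2\qquad(e\in\mathcal H).\tag{1}$$

Let $\Phi:\mathbb R^D\to\mathcal H$ map $\alpha$ to $f_\alpha$, and let $\tau$ be a known upper bound on $\|\Phi\|_F^2$, the mean of $\|\phi\|^2$. Define

$$M=\Phi^*B\Phi,\quad b=\Phi^*r,\quad \tilde M=AMA^\top,\quad\tilde b=Ab,\quad\tilde\tau=\|\Phi A^\top\|_F^2 .$$

LSTD-RP solves $\tilde M\beta=\tilde b$. The sampling noise is $\zeta=b-\Phi^*Bv$, which vanishes in the population setting. By Eq. 1, $M$ and $\tilde M$ have positive semidefinite symmetric parts, so $(M+sI)^{-1}$ and $(\tilde M+sI)^{-1}$ have norm at most $1/s$ for $s>0$. Since $\|B\|\le2$, we have $\|M\|_*\le2\tau$ and $\|\tilde M\|_*\le2\tilde\tau$.

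Let $\mathcal C_\gamma$ be the class of population problems, with any $D$, in which $\mathbb E_\rho\|\phi\|^2\le1$ and $V=f_\alpha$ for some $\|\alpha\|\le1$. A *$T$-step estimator* knows $\gamma,\rho,\phi,A$ and the exact joint law of

$$X_0,\qquad\Psi(X_1),\dots,\Psi(X_T),\qquad R(X_0),\dots,R(X_{T-1}),\qquad\text{where }X_0\sim\rho.$$

It may return any function $\hat V$. With unlimited data, LSTD-RP is a one-step estimator. We study the minimax error

$$\mathcal R_T(d,\gamma)=\inf_{\hat V}\ \sup_{\mathcal C_\gamma}\ \mathbb E\|V-\hat V\|_\rho^2 .$$

## 3 Extrapolated LSTD with Random Projections

For $s>0$, define

$$\theta(s)=(M+sI)^{-1}b,\qquad\beta(s)=(\tilde M+sI)^{-1}\tilde b,\qquad z(s)=\frac{d}{\operatorname{tr}(\tilde M+sI)^{-1}} .$$

We will show that $\beta(s)$ makes nearly the same predictions as the high-dimensional ridge solution $\theta(z(s))$, with an error that the horizon does not amplify. Only the bias of the penalty $z(s)$ is amplified. The algorithm in Figure 1, XLSTD-RP, reduces this bias by extrapolation.

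---

**XLSTD-RP** $(\tilde M,\tilde b,\tilde\tau,\tau,\gamma)$

- If $\tilde\tau>2\tau$, **return** $\hat\beta=0$.
- Set $\ell=\lceil(\log H)/16\rceil$ and $\mu=16\tau/d$.
- For $j=1,\dots,\ell$, set $\mu_j=\mu\big(1+\frac{j-1}{\ell}\big)$, and compute $\beta_j=\beta(\mu_j)$ and $z_j=z(\mu_j)$.
- Set $S=\sum_i1/z_i$ and, for $j\le i\le\ell$, $\ c_{ij}=\prod_{l\le i,\,l\ne j}\frac{z_l}{z_l-z_j}$.

**return** $\hat\beta=\frac1S\sum_{i=1}^\ell\frac1{z_i}\sum_{j\le i}c_{ij}\beta_j$

---

Figure 1: The XLSTD-RP algorithm. Its estimate is $\hat V=\Psi^\top\hat\beta$.

Forming the inputs from $n$ samples costs $O(ndD)$, as for LSTD-RP. The remaining cost is dominated by $\ell$ inversions of $d\times d$ matrices. No second pass over the data is needed, and the cost of a prediction is unchanged.

## 4 Finite-Sample Analysis of XLSTD-RP

### 4.1 Performance Bound

**Theorem 1.** *Let $d\ge24$ and $\hat v=\Phi A^\top\hat\beta$. In either setting and for every $\alpha\in\mathbb R^D$, with the expectation taken over $A$ only,*

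$$\operatorname{rms}(v-\hat v)\le\frac{1+CH^{-1/4}}{\sqrt{1-\gamma^2}}\,\Delta,\qquad\Delta=\|v-\Phi\alpha\|+7\|\alpha\|\sqrt{\frac{\tau}{d\ell}}+\frac{\|\zeta\|}2\sqrt{\frac{d\ell}{\tau}} .\tag{2}$$

The proof uses two lemmas. The first relates the two ridge paths.

**Lemma 1.** *Let $d\ge24$ and $s\ge2\tau/d$, and let $\mathcal E$ be an event on which $s\le z(s)\le4s/3$. For every fixed $u\in\mathbb R^D$,*

$$\operatorname{rms}\Big(\mathbf 1_{\mathcal E}\,u^\top\big[A^\top\beta(s)-\theta(z(s))\big]\Big)\le\frac{C\|u\|\,\|\theta(s)\|}{\sqrt d}.$$

*Proof.* By scaling, assume that $s=1$, so $\|M\|_*\le d$, and that $\theta=\theta(1)$ is a unit vector. Write $K=(\tilde M+I)^{-1}$, $\beta=KAb$, $z=z(1)$, $x=A^\top\beta$ and $\varrho=b-Mx$. Then $\beta=A\varrho$, $\|K\|\le1$ and $\|K\tilde M\|\le2$. Fix a unit vector $w$.

*Step 1: moment bounds.* As in [6], we split off the $k=\lfloor d/2\rfloor$ largest singular values of $M$. This gives $M=W_1\Sigma W_2^\top+YZ^\top$, where $W_1,W_2$ have $k$ orthonormal columns and $Y,Z$ carry the square roots of the remaining singular values. Thus $\|Y\|,\|Z\|\le\sqrt2$ and $\|Y\|_F,\|Z\|_F\le\sqrt d$.

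Let $\eta_i(y)$ be the minimum-norm solution of $W_i^\top(y-A^\top\eta)=0$, and put

$$\Gamma=\max\{1,\|A\theta\|,\|AY\|,\|AZ\|,\|\eta_2(\theta)\|,\|\eta_2(w)\|,\|\eta_1(w)\|\}.$$

The variable $\|\eta_i(y)\|^2$ has the law of $d\|W_i^\top y\|^2/\chi^2_{d-k+1}$, and $d-k+1\ge d/2+1\ge13$. Gordon's inequality gives $\mathbb E\|AY\|\le\|Y\|+\|Y\|_F/\sqrt d$ (see [6]), and likewise for $Z$ and $\theta$. With Gaussian concentration, these facts give $\mathbb E\Gamma^{12}\le C$.

For $y\in\{\theta,w\}$ and $\eta=\eta_2(y)$, we have

$$KAMy=K\tilde M\eta+KAYZ^\top(y-A^\top\eta),$$

so $\|KAMy\|\le5\Gamma^3$. Since $b=M\theta+\theta$, it follows that $\|\beta\|\le6\Gamma^3$. Next let $p=w-A^\top\eta_1(w)$. From $A\varrho=\beta$ and $\varrho=\theta+M(\theta-A^\top\beta)$,

$$w^\top\varrho=\eta_1(w)^\top\beta+p^\top\theta+p^\top YZ^\top(\theta-A^\top\beta),$$

so $|w^\top\varrho|\le C\Gamma^6$.

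*Step 2: integration by parts.* For a standard Gaussian vector $g$ and a smooth field $F$ with $F$ and $\nabla F$ square integrable, the second-order Stein formula [3] gives

$$\mathbb E\big(g^\top F-\operatorname{div}F\big)^2\le\mathbb E\|F\|^2+\mathbb E\|\nabla F\|_F^2 .$$

Apply it to $g=\sqrt d\,Aw$ and $F=\beta$, conditionally on $A(I-ww^\top)$. Differentiating $(AMA^\top+I)\beta=Ab$ yields

$$\sqrt d\,\nabla_g\beta=(w^\top\varrho)K-KAMw\,\beta^\top .$$

Hence $\|\nabla_g\beta\|_F\le C\Gamma^6$, and

$$g^\top\beta-\operatorname{div}\beta=\sqrt d\;w^\top(x-\varrho/z)+\beta^\top KAMw/\sqrt d .$$

By Step 1, every fixed unit vector $w$ therefore satisfies

$$\operatorname{rms}\big(w^\top(x-\varrho/z)\big)\le C/\sqrt d .\tag{3}$$

*Step 3: inversion.* We have $(M+zI)x-b=z(x-\varrho/z)$. On $\mathcal E$, this gives

$$x-\theta(z)=z\sum_{j\ge0}(1-z)^j(M+I)^{-j-1}(x-\varrho/z),\qquad|1-z|\le\tfrac13 .$$

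Apply Eq. 3 to the deterministic vectors $(M^\top+I)^{-j-1}u$, whose norms are at most $\|u\|$, and sum the series. $\square$

The second lemma adapts the standard averaging argument for proximal iterations (see, e.g., [14]).

**Lemma 2.** *Let $z_1,\dots,z_\ell>0$, $\theta_0=0$, and $(M+z_iI)\theta_i=b+z_i\theta_{i-1}$. Put $S=\sum_i1/z_i$ and $\bar\theta=S^{-1}\sum_i\theta_i/z_i$. For every $\alpha$, both $\sqrt{1-\gamma^2}\,\|v-\Phi\bar\theta\|$ and $\max_i\|\theta_i-\alpha\|/\sqrt S$ are at most*

$$\|v-\Phi\alpha\|+\|\alpha\|/\sqrt S+2\sqrt S\,\|\zeta\| .$$

*Proof.* Let $y_i=\theta_i-\alpha$, $e_i=v-\Phi\theta_i$, $e=v-\Phi\alpha$ and $Y=\max_{i\ge1}\|y_i\|$. Then $z_i(y_i-y_{i-1})=\Phi^*Be_i+\zeta$ and $\Phi y_i=e-e_i$. Taking the inner product with $2y_i$ and using Eq. 1,

$$z_i\big(\|y_i\|^2-\|y_{i-1}\|^2\big)\le2\langle e-e_i,Be_i\rangle+2\|\zeta\|Y\le\|e\|^2-(1-\gamma^2)\|e_i\|^2+2\|\zeta\|Y .$$

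Divide by $z_i$ and sum. With $a^2=\|\alpha\|^2+S\|e\|^2$, both $Y^2$ and $(1-\gamma^2)\sum_i\|e_i\|^2/z_i$ are at most $a^2+2S\|\zeta\|Y$. Thus $Y\le a+2S\|\zeta\|$, and both quantities are at most $(a+2S\|\zeta\|)^2$. Convexity of the squared norm completes the proof. $\square$

*Proof of Theorem 1.* Let $\mathcal E=\{\tilde\tau\le2\tau\}$. The variable $\tilde\tau$ has mean at most $\tau$ and variance at most $2\tau^2/d$, so $\Pr(\mathcal E^c)\le2/d$. The event $\mathcal E^c$ thus contributes at most $\sqrt{2/d}\,\|v\|\le\sqrt\ell\,\Delta$ to the error.

*The weights.* On $\mathcal E$ we have $\|\tilde M\|_*\le\mu d/4$. Let $s\ge\mu$ and $K=(\tilde M+sI)^{-1}$. The identities $I-sK=\tilde MK$ and $I-s^2K^2=\tilde MK(I+sK)$ give

$$\tfrac34\le\tfrac sd\operatorname{tr}K\le1,\qquad\tfrac{s^2}d\operatorname{tr}K^2\ge\tfrac12 .$$

Hence $s\le z(s)\le4s/3$ and $z'(s)=d\operatorname{tr}K^2/(\operatorname{tr}K)^2\ge1/2$. It follows that $z_j\in[\mu,8\mu/3]$ and $|z_i-z_j|\ge|i-j|\mu/(2\ell)$. Therefore

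$$|c_{ij}|\le\frac{(16\ell/3)^{i-1}}{(j-1)!\,(i-j)!}\le\bar c_j:=\binom{\ell-1}{j-1}\Big(\frac{16e}3\Big)^\ell,\qquad\sum_j\bar c_j\le30^\ell .$$

*The bias.* Partial fractions give $\prod_{l\le i}\frac{z_l}{t+z_l}=\sum_{j\le i}c_{ij}\frac{z_j}{t+z_j}$, and in particular $\sum_jc_{ij}=1$. The iterates of Lemma 2 are $\theta_i=q_i(M)b$, where $1-tq_i(t)$ equals this product. Consequently $\theta_i=\sum_{j\le i}c_{ij}\theta(z_j)$. On $\mathcal E$ we have $3\ell/(8\mu)\le S\le\ell/\mu$, so Lemma 2 gives $\|v-\Phi\bar\theta\|\le\Delta/\sqrt{1-\gamma^2}$.

*The fluctuation.* Lemma 2 with the single parameter $\mu_j$ gives

$$\|\theta(\mu_j)\|\le2\|\alpha\|+\|v-\Phi\alpha\|/\sqrt\mu+2\|\zeta\|/\mu\le\sqrt{d\ell/\tau}\,\Delta .$$

Square the bound of Lemma 1 and sum over the rows $u$ of $(\Phi^*\Phi)^{1/2}$. This yields

$$\operatorname{rms}\big(\mathbf 1_{\mathcal E}\Phi[A^\top\beta_j-\theta(z_j)]\big)\le C\sqrt{\tau/d}\,\|\theta(\mu_j)\|\le C\sqrt\ell\,\Delta .$$

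The vector $A^\top\hat\beta-\bar\theta$ combines these differences with coefficients bounded by $\bar c_j$. Hence

$$\operatorname{rms}\big(\mathbf 1_{\mathcal E}[\hat v-\Phi\bar\theta]\big)\le C\,30^\ell\sqrt\ell\,\Delta\le CH^{1/4}\Delta,$$

because $(\log30)/16<1/4$. Adding the three contributions and using $1/\sqrt{1-\gamma^2}\ge\sqrt{H/2}$ proves Eq. 2. $\square$

**Corollary 1.** *In the Markov design setting, let $d\ge24$, $|V|\le V_{\max}$ and $\tau=\sup_x\|\phi(x)\|^2$. For every $\alpha$, in the norm $\|\cdot\|_n$ and with expectations over the path and $A$,*

$$\operatorname{rms}(v-\hat v)\le\frac{1+CH^{-1/4}}{\sqrt{1-\gamma^2}}\left[\operatorname{rms}(v-\Phi\alpha)+\frac{7\,m(f_\alpha)}{\sqrt{d\ell}}+\gamma V_{\max}\sqrt{\frac{d\ell}n}\right].$$

*Proof.* We have $\zeta=\frac1n\sum_t\phi(X_t)\xi_t$, where $\xi_t=\gamma\big(V(X_{t+1})-\mathbb E[V(X_{t+1})\mid X_t]\big)$ for $t<n$, and $|\xi_n|\le\gamma V_{\max}$. The first $n-1$ terms are martingale differences, so $\operatorname{rms}(\zeta)\le2\gamma V_{\max}\sqrt{\tau/n}$. Insert this in Eq. 2. $\square$

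**Remark 1.** Corollary 1 has the same three terms as Theorem 1 of [5], with $d\ell$ in the role of $d$, and it involves no smallest eigenvalue of a Gram matrix. It holds in mean square, whereas the bound of [5] holds with high probability. Our constants are conservative ($\ell>1$ requires $H>e^{16}$), so the result concerns rates and does not establish a practical speedup.

### 4.2 Suboptimality of LSTD-RP

On $\mathcal C_\gamma$, Theorem 1 gives a squared error of at most $CH/(d\log H)$. LSTD-RP cannot match this, even with a tuned penalty.

**Proposition 1.** *For $d\ge H$, the worst-case mean squared error of LSTD-RP over $\mathcal C_\gamma$ lies between $H/(18d)$ and $2H/d$. The lower bound also holds for $\beta(s)$ with any data-dependent $s\ge0$.*

*Proof.* The upper bound follows from the factor $1/(1-\gamma^2)$ of [16] and from $\mathbb E\|\Phi(\alpha-A^\top A\alpha)\|^2\le2/d$.

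For the lower bound, let $N=2d+2$ and $g=H/(2d)\le1/2$. Let the states be i.i.d. uniform on $\{\pm1\}^N$, with $\phi(x)=(\sqrt g,\,x/\sqrt{2N})$ and $R=(1-\gamma)\sqrt g$. Then $V=\sqrt g$ is the first feature. Writing $A=[a,A_2]$, we get

$$\tilde M+sI=\frac{aa^\top}{2d}+Z,\qquad Z=\frac{A_2A_2^\top}{2N}+sI,\qquad\tilde b=\frac a{2d}.$$

The mean of $\hat V$ under $\rho$ is $\sqrt g\,a^\top\beta(s)=\sqrt g\,t/(1+t)$, where

$$t=\frac{a^\top Z^{-1}a}{2d}\le t_0:=\frac Nd\,a^\top(A_2A_2^\top)^{-1}a .$$

The inverse Wishart mean gives $\mathbb Et_0=N/(N-d-1)=2$. By Jensen's inequality, the mean squared error is at least $\mathbb E[g/(1+t_0)^2]\ge g/9$. $\square$

## 5 Minimax Optimality

**Theorem 2.** *There is an absolute constant $H_0$ such that, whenever $d\ge H\ge H_0$,*

$$c\,\frac{H}{d\log H}\le\mathcal R_1(d,\gamma)\le C\,\frac{H}{d\log H}.$$

*The lower bound holds for any choice of $A\in\mathbb R^{d\times D}$, random or not, that uses only $\gamma$, $\rho$ and $\phi$.*

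In our hard problem, a slowly varying part of the state determines the reward, but only after about $\log H$ random rotations. The next lemma shows that the projected transitions reveal too little about the rotation to trace the reward back to its source.

We use a standard exposure property of a Haar orthogonal matrix. Suppose that orthonormal vectors are chosen one at a time, each as a function of the earlier images. Then each image is conditionally uniform on the unit sphere orthogonal to the earlier images. The same property underlies the matrix models of [9] and a matrix-vector lower bound in [4].

**Lemma 3.** *Let $E\subset\mathbb R^N$ be a subspace of dimension $p\le N/400$, and let $1\le L\le N/4$. Let a Haar orthogonal matrix $U$, a random unit vector $u_0\in E$, and $\xi\sim\mathcal N(0,I/N)$ be independent. Put $u_t=U^{-t}u_0$. Then $\mathbb E\langle u_0,u_t\rangle^2\le t/N$ for all $t\ge1$, and the mutual information satisfies*

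$$I\big(u_0\,;\,U|_E,\ u_L+\xi\big)\le C\,(L+N4^{-L}).$$

*Proof.* Let $W=U^{-1}$, and let $Q_\parallel,Q_\perp$ be the orthogonal projections onto $E,E^\perp$.

*Step 1: each iterate is almost a new direction.* Let $\mathcal U_t=\operatorname{span}(u_1,\dots,u_{t-1})$. Let $\pi_t$ be the distance from $u_t$ to $\operatorname{span}(u_0,\dots,u_{t-1})$, with $\pi_0=1$. By exposure, given $u_0,\dots,u_{t-1}$, the component of $u_t$ in $\mathcal U_t^\perp$ is uniform on the sphere of radius $\pi_{t-1}$. For $F=\mathbb Ru_0$ or $F=E$, and $t\le N-\dim F$, we obtain inductively

$$\operatorname{dist}(u_t,F+\mathcal U_t)^2=\pi_{t-1}^2Z_t,\qquad Z_t\sim\operatorname{Beta}\Big(\tfrac{N-t+1-\dim F}2,\tfrac{\dim F}2\Big),\tag{4}$$

with $Z_t$ independent of $\pi_{t-1}$. Taking $F=\mathbb Ru_0$ gives $\mathbb E\pi_t^2=1-t/N$. Since $\langle u_0,u_t\rangle^2\le1-\pi_t^2$, this proves the first claim, which is trivial for $t\ge N$.

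Let $e_1,\dots,e_L$ be the Gram–Schmidt orthonormalization of $Q_\perp u_1,\dots,Q_\perp u_L$. Put $\delta_t=\langle u_t,e_t\rangle$ and $a^2=1-p/N$. Eq. 4 with $F=E$ gives $\delta_t=\pi_{t-1}\sqrt{Z_t}$ and $\mathbb E\delta_t^2=a^2-(t-1)/N$. Moreover, $\mathbb E(1-\pi_{t-1})^2\le t/N$, $|\mathbb EZ_t-a^2|\le t/N$ and $\operatorname{Var}Z_t\le C/N$. Thus $\mathbb E(\delta_t-a)^2\le Ct/N$.

Given $u_0$, the law of $u_t$ is invariant under rotations fixing $u_0$, so $\mathbb E\|Q_\perp u_t\|^2\le(N-p)/(N-1)$. Hence

$$\mathbb E\|Q_\perp u_t-ae_t\|^2=\mathbb E\big[\|Q_\perp u_t\|^2-\delta_t^2+(\delta_t-a)^2\big]\le Ct/N.\tag{5}$$

*Step 2: the new directions carry no information.* Realize $W$ as $(I_E\oplus O)W_0$, where $W_0$ and $O$ are independent Haar matrices on $\mathbb R^N$ and $E^\perp$. Then $W_0$ determines $U|_E$, and

$$Q_\parallel u_t=Q_\parallel W_0u_{t-1},\qquad Q_\perp u_t=OQ_\perp W_0u_{t-1}.$$

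Let $g_1,g_2,\dots$ orthonormalize $Q_\perp W_0u_0,Q_\perp W_0u_1,\dots$, so that $e_t=Og_t$. By induction, $u_{t-1}$ and $g_t$ are functions of $(W_0,u_0,e_1,\dots,e_{t-1})$. Exposure of $O$ shows that $\mathbf e=(e_1,\dots,e_L)$ is a uniform orthonormal frame in $E^\perp$, independent of $(W_0,u_0)$. In particular, $(W_0,\mathbf e)$ is independent of $u_0$.

*Step 3: they almost determine $u_L$.* Unrolling the recursion gives

$$u_L=(Q_\parallel W_0)^Lu_0+\sum_{t=1}^L(Q_\parallel W_0)^{L-t}Q_\perp u_t .$$

Compare this with $u^*=a\sum_{t=1}^L(Q_\parallel W_0)^{L-t}e_t$, which is a function of $(W_0,\mathbf e)$. A $1/4$-net of the unit sphere of $E$ and the spherical cap bound give

$$\Pr\big(\|Q_\parallel W_0Q_\parallel\|>\tfrac12\big)\le81^pe^{-N/32}\le e^{-N/50}.$$

Outside this event, $\|(Q_\parallel W_0)^j\|\le2^{1-j}$ for all $j\ge0$. On it, $\|u_L-u^*\|\le L+1$. With Eq. 5, we conclude that $\mathbb E\|u_L-u^*\|^2\le C(4^{-L}+L/N)$.

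By Step 2, the mutual information in the lemma is at most $I(u_0;u_L+\xi\mid W_0,\mathbf e)$. This is bounded by

$$\mathbb E\,\mathrm{KL}\big(\mathcal N(u_L,I/N)\,\big\|\,\mathcal N(u^*,I/N)\big)=\tfrac N2\,\mathbb E\|u_L-u^*\|^2.\qquad\square$$

*Proof of Theorem 2.* The upper bound is Theorem 1 with $\tau=1$ and $\zeta=0$. For the lower bound, set

$$L=\lceil\log H\rceil,\quad q=1-\tfrac1L,\quad N=800d,\quad k=\lceil\kappa dL/H\rceil,\quad\epsilon=\sqrt{k/N},$$

where $\kappa\ge1$ is an absolute constant chosen in Step 3, before $H_0$. For large $H$ we have $L\le k\le d$ and $\lambda:=q/\gamma\le1$. Also $L^2\epsilon=o(1)$, where $o(1)$ refers to $H\to\infty$ uniformly in $d\ge H$.

*Step 1: the problem.* The state is $X=(h,y)\in\mathbb R^k\times\mathbb R^N$, with features $\phi(X)=(h/\sqrt{2k},\,y/\sqrt{2N})$. Let $J:\mathbb R^k\to\mathbb R^N$ embed the first $k$ coordinates, and put $\Pi=I-JJ^\top$ and $\sigma=\sqrt{1-\gamma^2}$. The next state is

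$$X'=\Omega^\top\begin{pmatrix}h\\ \tilde y\end{pmatrix},\qquad\tilde y=\lambda U^\top y+\sqrt{1-\lambda^2}\,\eta,\qquad\Omega=\begin{pmatrix}\gamma I&\sigma J^\top\\-\sigma J&\gamma JJ^\top+\Pi\end{pmatrix},$$

where $U$ is orthogonal and $\eta$ is fresh standard Gaussian noise. Since $\Omega$ is orthogonal, $\rho=\mathcal N(0,I)$ is stationary, and $\mathbb E_\rho\|\phi\|^2=1$.

We draw the problem at random. Independently, take $U$ Haar, $\omega$ uniform on $\{\pm k^{-1/2}\}^k$, and $\xi\sim\mathcal N(0,I/N)$. Put $u_t=U^{-t}J\omega$ and $R(X)=(u_L+\xi)^\top y$.

The transition operator acts on the coefficients of linear functions as $(I\oplus\lambda U)\Omega$. Hence $V(X)=v_h^\top h+v_y^\top y$, and substitution in the Bellman equation gives

$$v_h=\frac\gamma\sigma J^\top v_y,\qquad v_y=\Lambda(u_L+\xi),\qquad\Lambda=(I-qU\Pi)^{-1},\quad\|\Lambda\|\le L .$$

Thus $V=f_\alpha$ with $\alpha=(\sqrt{2k}\,v_h,\sqrt{2N}\,v_y)$.

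*Step 2: $V$ encodes $\omega$ and $\alpha$ is not too large.* For $1\le t\le L$, Lemma 3 and invariance under rotations fixing $u_0$ give $\mathbb E\|J^\top u_t\|^2\le(t+k)/N\le2\epsilon^2$. Let $v^0=\sum_{t=0}^Lq^{L-t}u_t$. Since $\Pi u_0=0$,

$$(I-qU\Pi)v^0=u_L+\nu,\qquad\nu=qU\sum_{t=1}^Lq^{L-t}JJ^\top u_t,\qquad\operatorname{rms}(\nu)\le\sqrt2L\epsilon .$$

So $v_y=v^0+\Lambda\xi-\Lambda\nu$. As $\operatorname{rms}(J^\top\Lambda\xi)\le L\epsilon$, we obtain

$$\operatorname{rms}\big(J^\top v_y-q^L\omega\big)\le4L^2\epsilon=o(1),\qquad\text{where }\tfrac14\le q^L\le\tfrac1e .\tag{6}$$

Lemma 3 also gives $|\mathbb E\operatorname{tr}U^t|/N=|\mathbb E\langle u_0,u_t\rangle|\le\sqrt{t/N}$ for $t\ge1$. Hence $\mathbb E\|v^0\|^2\le L+1+o(1)$. For $\Lambda_0=(I-qU)^{-1}$, the same bound gives

$$\mathbb E\|\Lambda_0\xi\|^2\le\frac1{1-q^2}+\sum_{s,t\ge0}q^{s+t}\sqrt{\frac{|s-t|}N}\le L+o(1).$$

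Finally, $\Lambda-\Lambda_0=-q\Lambda UJJ^\top\Lambda_0$, so $\operatorname{rms}((\Lambda-\Lambda_0)\xi)\le L^2\epsilon$. For large $H$, these estimates give $\mathbb E\|v_y\|^2\le5L$. Using Eq. 6 and $\gamma^2/\sigma^2\le H/2$,

$$\mathbb E\|\alpha\|^2\le kH+10NL\le C_1kH\tag{7}$$

for an absolute constant $C_1$.

*Step 3: $\omega$ cannot be recovered.* Fix $A$, and write the projected features as $\Psi_i(X)=a_i^\top X$. Choose $E\subset\mathbb R^N$ of dimension $2d$ containing the range of $J$ and the $y$-components of $\Omega a_1,\dots,\Omega a_d$. The law of $(X,\Psi(X'))$ depends on $U$ only through $U|_E$. The estimator's input is therefore a function of $(U|_E,u_L+\xi)$. By Lemma 3, its mutual information $I$ with $\omega$ is at most $CdL/H\le Ck/\kappa$. Choose $\kappa$ so that $I+\log2\le k/12$.

Given the output $\hat V$, which we may assume is square integrable, let $\hat v_h=\mathbb E_\rho[h\hat V(X)]$ and $\hat\omega=\sigma\hat v_h/(\gamma q^L)$. Two possible values of $\omega$ in a ball of radius $1/4$ differ in at most $k/16$ coordinates. By Hoeffding's inequality, such a ball has prior mass at most $e^{-k/3}$. Fano's inequality then gives

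$$\Pr\big(\|\hat\omega-\omega\|\le\tfrac14\big)\le\frac{I+\log2}{k/3}\le\frac14 .$$

Combine this with Markov's inequality applied to Eqs. 6 and 7. With probability at least $1/2$,

$$\|\hat\omega-\omega\|>\tfrac14,\qquad\|q^{-L}J^\top v_y-\omega\|\le\tfrac18,\qquad\|\alpha\|^2\le8C_1kH .$$

On this event, Bessel's inequality gives

$$\|V-\hat V\|_\rho\ge\|v_h-\hat v_h\|\ge\frac{\gamma q^L}{8\sigma}\ge c\sqrt H .$$

Now multiply all rewards by $(8C_1kH)^{-1/2}$, which does not change the information available. With probability at least $1/2$, the problem belongs to $\mathcal C_\gamma$ and the squared error is at least $c/k$. This holds for every $A$. Averaging over $A$, some problem in $\mathcal C_\gamma$ has mean squared error at least $c/(2k)$, and $k\le2\kappa dL/H$. $\square$

**Remark 2.** The class $\mathcal C_\gamma$ bounds the features in mean square, while [5] bounds them uniformly. The lower bound survives replacing $\phi$ by $\phi\,\mathbf 1\{\|\phi\|^2\le2\}$, at the price of a negligible misspecification. Indeed, $\Psi(X')$ and $\|\phi(X')\|$ are functions of $h$, $Q_\parallel\tilde y$ and $\|Q_\perp\tilde y\|$, whose law given $X$ still depends only on $U|_E$. The truncation has probability at most $2e^{-ck}$, and $k\ge\kappa\log d$. Since $V(X)$ is Gaussian, the resulting misspecification satisfies $\|V-f_\alpha\|_\rho^2\le d^{-10}$ for large $\kappa$.

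Longer transitions reduce the error, and Theorem 2 determines by how much.

**Corollary 2.** *Let $H_T=1/(1-\gamma^T)$. Whenever $d\ge H_T\ge H_0$,*

$$c\,\frac{H_T}{d\log H_T}\le\mathcal R_T(d,\gamma)\le C\,\frac{H_T}{d\log H_T}.$$

*Proof.* For the upper bound, run XLSTD-RP on the chain $P^T$ with discount $\gamma^T$ and reward $\sum_{t<T}\gamma^tP^tR$. Its value function is $V$, and its inputs are available to a $T$-step estimator.

For the lower bound, take a problem in $\mathcal C_{\gamma^T}$ and add a uniformly distributed clock $j\in\{0,\dots,T-1\}$. For $j\ge1$, the state $(j,X)$ pays nothing and moves to $(j-1,X)$. The state $(0,X)$ pays $R(X)$ and moves to $(T-1,X')$. The value at discount $\gamma$ is $\gamma^jV(X)$, so with features $\gamma^j\phi(X)$ the new problem lies in $\mathcal C_\gamma$.

Any $T$ consecutive transitions contain exactly one original transition. A $T$-step estimator $\hat V$ thus yields the one-step estimator $\frac1T\sum_j\gamma^{-j}\hat V(j,\cdot)$ for the original problem. Its error is at most $\gamma^{-T}\le2$ times that of $\hat V$, and Theorem 2 applies. $\square$

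## 6 Conclusions

We determined, up to constants, the cost of evaluating a policy from randomly projected transitions. LSTD-RP has worst-case squared error of order $H/d$, while the optimum is $H/(d\log H)$. The logarithm has matching explanations on the two sides. One projected system can simulate about $\log H$ proximal steps in the original space before its fluctuations dominate. Conversely, a reward delayed by about $\log H$ random rotations cannot be traced from the projected transitions.

Two questions remain open: **1)** the minimax rate for $H/\log H\le d<H$, which our lower bound does not cover, and **2)** whether reversible chains, where $M$ is symmetric, allow a larger gain.

## References

[1] P. Amortila, N. Jiang, and Cs. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. In *ICML*, 2023.

[2] F. Bach. On the effectiveness of Richardson extrapolation in data science. *SIAM Journal on Mathematics of Data Science*, 3, 2021.

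[3] P. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 49, 2021.

[4] M. Dereziński, E. Epperly, and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[5] M. Ghavamzadeh, A. Lazaric, O.-A. Maillard, and R. Munos. LSTD with random projections. In *NIPS*, 2010.

[6] N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Review*, 53, 2011.

[7] U. Hämarik, R. Palm, and T. Raus. Use of extrapolation in regularization methods. *Journal of Inverse and Ill-Posed Problems*, 15, 2007.

[8] A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, and F. Gabriel. Implicit regularization of random feature models. In *ICML*, 2020.

[9] R. Killip and I. Nenciu. Matrix models for circular ensembles. *International Mathematics Research Notices*, 2004.

[10] D. LeJeune, P. Patil, H. Javadi, R. Baraniuk, and R. Tibshirani. Asymptotics of the sketched pseudoinverse. arXiv:2211.03751, 2022.

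[11] H. Li, Y. Xia, and W. Zhang. Finite sample analysis of LSTD with random projections and eligibility traces. In *IJCAI*, 2018.

[12] Y. Liu and F. Schäfer. Debiasing sketched ridge regression: A functional estimation perspective. arXiv:2611.41765, 2026.

[13] W. Mou, A. Pananjady, and M. Wainwright. Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299, 2020.

[14] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 15, 2004.

[15] Y. Pan, E. S. Azer, and M. White. Effective sketching methods for value function approximation. In *UAI*, 2017.

[16] J. Tsitsiklis and B. Van Roy. Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Transactions on Automatic Control*, 44, 1999.

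[17] G. Valiant and P. Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *STOC*, 2011.
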